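\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\start}{start}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stability and instability of bidirectional rings and trees\\ under arbitrary multiplexing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network calculus with strict service curves and arbitrary multiplexing, the unidirectional ring is stable at every utilization below one. This paper studies how much of that result survives when the servers carry traffic in both directions. We first prove that every bidirectional ring is stable at utilization below $1/2$, whatever its size, flows and service rates. The value $1/2$ is exact for the amplification of a single burst by servers without latency: the amplification is at most $3$ up to this utilization, and can be exponential in the number $n$ of servers above it. Next, we show that the uniform bidirectional ring studied by Bouillard is stable below $2n/(3n-1)$ and, for even $n$, unstable above $4n/(5n-2)$. Methods that remove arcs and group flows within each arc cannot prove its stability beyond $(8+o(1))/n$. Finally, we construct bidirectional trees, with unequal service rates, that are unstable at arbitrarily small utilization.
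\end{abstract}

\section{Introduction}

Real-time networks are certified by means of worst-case bounds on backlogs and delays. Network calculus~\cite{LT01} derives such bounds from an arrival curve for each flow and a service curve for each server. When the paths of the flows form cycles, finite bounds may fail to exist even though no server is overloaded.

The main positive result concerns the unidirectional ring, which is stable at any utilization $U<1$. This was proved for work-conserving servers by Tassiulas and Georgiadis~\cite{TG96} and by Dai and Weiss~\cite{DW96}, and for strict rate-latency service curves by Bouillard~\cite{Bou18}. Her proof refines the fix-point method of Cruz~\cite{Cruz91}: arcs are removed until a tree remains, the tree is analyzed exactly, and the flows of each removed arc are grouped. The method applies to any topology, but she observes that it does poorly on the \emph{bidirectional} ring. With ten servers, it proves stability only for $U<0.24$. This leaves open whether the weakness lies in the choice of the decomposition, in the principle of the method, or in the network itself.

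The other results that we know do not settle this question. Amari and Mifdaoui~\cite{AM16} give matrix conditions for networks made of unidirectional rings. In adversarial queueing, every greedy policy is stable at injection rate $1/(h+1)$ when the paths have length at most $h$~\cite{LPR04}, a guarantee that vanishes on long rings. The topologies that are stable at all rates below one are characterized in~\cite{ABS04}, in a model where the two directions of a link are separate servers.

On the negative side, the unstable networks of Kumar and Seidman~\cite{KS90} and of Rybko and Stolyar~\cite{RS92} use service times that depend on the flow. Dai and Weiss~\cite{DW96} showed that this dependence is not needed. Andrews~\cite{And07} obtained instability at arbitrarily small utilization, even for FIFO, on topologies designed for that purpose.

\paragraph{Contributions}
We work in the model of~\cite{Bou18}: token-bucket flows, strict rate-latency service curves, no maximal service rate, and arbitrary multiplexing.
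\begin{itemize}
\item Every bidirectional ring with $U<1/2$ is stable, with no assumption on the number of servers, the lengths of the paths or the ratios between the rates (Theorem~\ref{th:half}). The constant $1/2$ is the exact threshold for the response to a single burst. Without latencies, a burst $b$ added to otherwise smooth traffic creates backlogs of at most $3b$ if $U\le 1/2$. For any $U>1/2$, it can create a backlog exponential in the number $n$ of servers (Theorem~\ref{th:gain}).
\item The bidirectional ring of~\cite{Bou18} is stable for $U<2n/(3n-1)$, and unstable for $U>4n/(5n-2)$ when $n$ is even (Theorem~\ref{th:uniform}). No choice of removed arcs, of groups within these arcs, or of feed-forward analysis proves its stability beyond $U=(8+o(1))/n$ (Theorem~\ref{th:cut}). Such methods therefore lose a factor of order $n$.
\item No positive constant can replace $1/2$ for trees. For every $U>0$, there is an unstable bidirectional tree of maximum degree three with utilization $U$ (Theorem~\ref{th:tree}). The same holds for a unidirectional ring with unidirectional rings attached to it (Corollary~\ref{cor:rings}). Both examples use unequal service rates.
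\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:criterion} gives a stability condition that removes no arc. It is applied to general bidirectional rings in Section~\ref{sec:ring}, and compared with the decomposition methods in Section~\ref{sec:uniform}. Trees are treated in Section~\ref{sec:tree}.

\section{Network calculus framework and model}
\label{sec:model}

We write $(x)_+=\max(x,0)$, and $\ind{\cdot}$ for an indicator. Let $\cF$ be the set of non-decreasing, left-continuous functions on $\R_+$ that vanish at $0$. A function $F\in\cF$ is \emph{$\alpha$-constrained} if $F(t)-F(s)\le\alpha(t-s)$ for all $s\le t$. The token bucket $\gamma_{b,r}$ is defined by $\gamma_{b,r}(0)=0$ and $\gamma_{b,r}(t)=b+rt$ for $t>0$.

\subsection{Network model}

\paragraph{Flows and servers}
A network has $n$ servers and finitely many flows. Flow $i$ follows a path $\pi_i=\langle\pi_i(1),\dots,\pi_i(\ell_i)\rangle$ of distinct servers, and $\fl(j)$ is the set of flows that cross server $j$. The \emph{arcs} are the pairs $(\pi_i(k),\pi_i(k+1))$.

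A \emph{trajectory} consists of functions $F_i^0\ge F_i^1\ge\dots\ge F_i^{\ell_i}$ in $\cF$. Here $F_i^0$ counts the arrivals of flow $i$, and $F_i^k$ its departures from $\pi_i(k)$. Thus $q_i^k=F_i^{k-1}-F_i^k$ is the amount of flow $i$ waiting at $\pi_i(k)$. The backlog and the output of server $j$ are
\[
Q_j=\sum_{(i,k):\,\pi_i(k)=j}q_i^k,\qquad D_j=\sum_{(i,k):\,\pi_i(k)=j}F_i^k .
\]
The trajectory is \emph{admissible} if each $F_i^0$ is $\gamma_{b_i,r_i}$-constrained and each server respects a strict service curve of rate $R_j>0$ and latency $T_j\ge0$:
\[
D_j(t)-D_j(s)\ge R_j(t-s-T_j)_+\quad\text{whenever } Q_j>0 \text{ on } (s,t].
\]
Nothing is assumed about the order in which the flows are served. We set $\start_j(t)=\sup\{s\le t\mid Q_j(s)=0\}$. By left-continuity, server $j$ is empty at time $\start_j(t)$.

\paragraph{Classes of networks}
In a \emph{bidirectional ring}, $n\ge3$ and every arc has the form $(j,j\pm1)$ modulo $n$. As in~\cite{Bou18}, the two directions share the servers. A \emph{bidirectional tandem} is a bidirectional ring with no arc between $n$ and $1$. In a \emph{bidirectional tree}, the servers are the vertices of a rooted tree, and each flow travels along its edges either towards the root or away from it.

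\subsection{Stability and performance}

The \emph{utilization} of a network is $U=\max_j\sum_{i\in\fl(j)}r_i/R_j$. The network is \emph{stable} if its backlogs and the lengths of its backlogged periods are bounded over all admissible trajectories. It is \emph{unstable} if some admissible trajectory has unbounded backlog.

\begin{definition}[Gain]
\label{def:gain}
Set all latencies to zero, and consider arrivals of the form $F_i^0=G_i+X_i$, where $G_i,X_i\in\cF$ and $G_i$ is $\gamma_{0,r_i}$-constrained. Call $X=\sum_iX_i$ the \emph{excess}. The \emph{gain} of the network is the supremum of $Q_j(t)$ over all servers, all times and all such trajectories that respect the service curves and satisfy $X\le1$.
\end{definition}

The gain measures the response to a one-time overload. Unlike the content of a token bucket, the excess is never replenished.

\subsection{Construction of trajectories}
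\label{sec:build}

Our examples divide time into phases $(t,t']$, finitely many in each bounded interval. At the start of a phase, data may be moved instantaneously along their paths, or out of the network. During a phase, all rates are constant.

A server $j$ is \emph{blocked} during a phase if its output rate is at least $R_j$. We let only blocked servers hold data. The other servers forward everything at once, which is the infinite service mode of~\cite{Bou18}. Every server then outputs at rate at least $R_j$ throughout its backlogged periods, so the service curves are respected for all values of the latencies.

To \emph{stream} some data at rate $R$ is to release them at that rate and let them reach the end of their path without further waiting. A stream blocks all the servers of rate at most $R$ that it crosses, including the one that releases it.

\section{A sufficient condition for stability}
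\label{sec:criterion}

We attach to each server $j$ a weighted sum of all the queues,
\[
L_j(t)=\sum_{i,k}w_i^k(j)\,q_i^k(t),
\]
which decreases when $j$ is backlogged and is dominated by the other sums when $j$ is empty. This is the piecewise linear Lyapunov function technique developed for fluid networks in~\cite{BZ92,DW96,DM97,BGT96}. The next lemma adapts it to bursts, latencies and unbounded service rates. By convention, $w_i^{\ell_i+1}=0$.

\begin{lemma}
\label{lem:criterion}
Suppose that there are vectors $w_i^k\in\R_+^n$ and an irreducible stochastic $n\times n$ matrix $P$ such that, for all $i$, $j$ and $1\le k\le\ell_i$,
\begin{itemize}
\item[$(\mathbf C_1)$] $w_i^k(j)\ge w_i^{k+1}(j)+\ind{j=\pi_i(k)}$;
\item[$(\mathbf C_2)$] $w_i^k(j)\le(Pw_i^k)(j)$ if $j\ne\pi_i(k)$;
\item[$(\mathbf C_3)$] $\Lambda_j:=\sum_i r_iw_i^1(j)<R_j$.
\end{itemize}
Then the network is stable. Moreover, in the setting of Definition~\ref{def:gain}, $Q_j(t)\le WX(t)$, where $W=\max_{i,j}w_i^1(j)$.
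\end{lemma}

\begin{proof}
We first make $(\mathbf C_2)$ strict. Let $2\eta$ be the smallest positive entry of $P$, and let $d(j,j')\le n-1$ be the distance from $j$ to $j'$ in the graph of $P$. Put
\[
g_i^k(j)=\eta^{\,nk+d(j,\pi_i(k))}\qquad(1\le k\le\ell_i).
\]
These vectors decrease with $k$. If $j\neq\pi_i(k)$, some transition from $j$ reduces the distance to $\pi_i(k)$, so $(Pg_i^k)(j)\ge2g_i^k(j)$. Replace $w$ by $w+\varepsilon g$. For small $\varepsilon>0$, $(\mathbf C_1)$ and $(\mathbf C_3)$ still hold, and the finitely many inequalities $(\mathbf C_2)$ are strict. Hence there is $\theta\in(0,1)$ such that $w_i^k(j)\le\theta(Pw_i^k)(j)$ whenever $j\ne\pi_i(k)$.

Let $L=\max_jL_j$. Fix $j$ and $t$, and let $s=\start_j(t)$. The queues located at $j$ are empty at time $s$, so
\[
L_j(s)\le\theta\sum_{j'}P_{jj'}L_{j'}(s)\le\theta L(s).
\]
Summation by parts gives
\[
L_j=\sum_iw_i^1(j)F_i^0-\sum_{i,k}\big(w_i^k(j)-w_i^{k+1}(j)\big)F_i^k .
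\]
By $(\mathbf C_1)$, the last sum increases by at least $D_j(t)-D_j(s)$ between $s$ and $t$. Therefore
\begin{equation}
\label{eq:drift}
L_j(t)\le\theta L(s)+\sum_iw_i^1(j)\big(F_i^0(t)-F_i^0(s)\big)-R_j(t-s-T_j).
\end{equation}
With $E=\max_j\big(R_jT_j+\sum_iw_i^1(j)b_i\big)$, this yields
\[
0\le L_j(t)\le\theta L(s)+E-(R_j-\Lambda_j)(t-s).
\]
The function $L$ is bounded on bounded intervals. Taking the supremum over $j$ and over $t$ in an interval $[0,\tau]$ gives $L\le E/(1-\theta)$. The same inequality then bounds $t-s$. Since $Q_j\le L_j$ by $(\mathbf C_1)$, the network is stable.

In the setting of Definition~\ref{def:gain}, Equation~\eqref{eq:drift} and $(\mathbf C_3)$ give
\[
L_j(t)-WX(t)\le\theta L(s)-WX(s)\le\theta\big(L(s)-WX(s)\big).
\]
So the supremum $M$ of $L-WX$ over $[0,\tau]$ satisfies $M\le\theta M$, that is, $M\le0$. It remains to let $\varepsilon$ tend to $0$.
\end{proof}

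\section{Stability and performance of bidirectional rings}
\label{sec:ring}

\subsection{Stability below one half}

\begin{theorem}
\label{th:half}
Every bidirectional ring with $U<1/2$ is stable. Every bidirectional ring with $U\le1/2$ has gain at most $3$.
\end{theorem}

On a ring, $(\mathbf C_2)$ is a convexity condition. It prevents the weight of a flow from dropping abruptly to zero at the end of its path, so the flow is also charged to servers that it does not cross. One server could be charged by many such flows, or by much faster ones. However, convexity depends on the lengths that we assign to the servers. For any choice of lengths, the total charge will be at most twice the total load, when both are weighted by these lengths. A fixed-point argument then finds lengths for which no server is overcharged. This last step imitates the classical existence proof for equilibrium prices~\cite{Deb56}.

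\begin{proof}
\emph{Weights for given lengths.} Let $\nu\in(0,\infty)^n$, and extend it periodically to $\Z$. Cut the real line into consecutive cells of lengths $\nu_z$, $z\in\Z$, and let $x_z$ be the midpoint of cell $z$. Define
\[
P_{j,j+1}=\frac{x_j-x_{j-1}}{x_{j+1}-x_{j-1}},\qquad P_{j,j-1}=1-P_{j,j+1},
\]
with the indices of $P$ taken modulo $n$. This matrix is irreducible, and
\begin{equation}
\label{eq:mean}
x_z=P_{z,z-1}\,x_{z-1}+P_{z,z+1}\,x_{z+1}\qquad(z\in\Z).
\end{equation}

Consider a flow $i$ with path $\langle s,s+1,\dots,s+\ell_i-1\rangle$ modulo $n$. Flows in the other direction are treated by reflection, with the same matrix $P$. The cells $s,\dots,s+\ell_i-1$ form an interval $[u,u+\lambda_i]$, where $\lambda_i=\sum_{j\in\pi_i}\nu_j$. Set
\[
\phi(x)=\Big(2-\frac{x-u}{\lambda_i}\Big)_+,\qquad
w_i^k(j)=\sum_{\substack{z\ge s+k-1\\ z\equiv j \ (\mathrm{mod}\ n)}}\phi(x_z)\qquad(1\le k\le\ell_i).
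\]
Condition $(\mathbf C_1)$ holds because $\phi\ge1$ on $[u,u+\lambda_i]$.

For $(\mathbf C_2)$, put $z_0=s+k-1$ and $\psi(z)=\phi(x_z)\ind{z\ge z_0}$. We have
\[
\psi(z)\le P_{z,z-1}\psi(z-1)+P_{z,z+1}\psi(z+1)\qquad(z\ne z_0).
\]
Indeed, the left side is zero for $z<z_0$, and for $z>z_0$ the inequality follows from~\eqref{eq:mean} and the convexity of $\phi$. If $j\ne\pi_i(k)$, summing over $z\equiv j$ gives $(\mathbf C_2)$.

The points $x_z$ that appear in $w_i^1(j)$ lie to the right of $u$ and are spaced by $\sum_{j'}\nu_{j'}\ge\lambda_i$. So only the first two contribute, and $w_i^1(j)\le2+1=3$. In particular, $w_i^1(j)$ is a continuous function of $\nu$. Finally, Jensen's inequality on each cell gives
\[
\sum_j\nu_jw_i^1(j)=\sum_{z\ge s}\nu_z\phi(x_z)\le\int_u^\infty\phi(x)\,dx=2\lambda_i .
\]
Multiplying by $r_i$ and summing over all flows, we obtain
\begin{equation}
\label{eq:average}
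\sum_j\nu_j\Lambda_j(\nu)\le2\sum_j\nu_j\sum_{i\in\fl(j)}r_i\le2U\sum_j\nu_jR_j .
\end{equation}

\emph{Choice of the lengths.} Assume $U<1/2$, and consider the non-empty compact convex set
\[
\Delta=\Big\{p\in\R^n \;\Big|\; \sum_jp_j=1,\ \ p_j\ge\frac{1-2U}{n}\text{ for all }j\Big\}.
\]
For $p\in\Delta$, take $\nu_j=p_j/R_j$ and put $y_j(p)=\Lambda_j(\nu)/R_j\ge0$. By~\eqref{eq:average}, $\sum_jp_jy_j(p)\le2U$. Hence the continuous map
\[
\Phi(p)_j=p_jy_j(p)+\frac1n\Big(1-\sum_{j'}p_{j'}y_{j'}(p)\Big)
\]
sends $\Delta$ into itself. By Brouwer's theorem it has a fixed point $p$, at which
\[
p_j\big(1-y_j(p)\big)\ge\frac{1-2U}{n}>0\qquad\text{for all }j.
\]
Thus $(\mathbf C_3)$ holds, and Lemma~\ref{lem:criterion} applies with $W\le3$.

\emph{The case $U=1/2$.} In Definition~\ref{def:gain}, count $\varepsilon G_i$ as part of the excess. The rates become $(1-\varepsilon)r_i$, so the previous case gives $Q_j(t)\le3\big(X(t)+\varepsilon t\sum_ir_i\big)$. Let $\varepsilon$ tend to $0$.
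\end{proof}

\subsection{Exponential backlogs above one half}

The factor $2$ in~\eqref{eq:average} corresponds to a real phenomenon. One burst can block two servers at once and create a new burst in each of them. If the new bursts travel towards each other, they can block a further pair of servers one after the other.

\begin{theorem}
\label{th:gain}
Let $1/2<\mu<U<1$. For every even $n\ge4$, there is a bidirectional tandem with $n$ servers, utilization at most $U$, and gain at least $\frac12(2\mu)^{n/2}$. More precisely, a single burst $b$ of one flow can create a backlog of $\frac b2(2\mu)^{n/2}$.
\end{theorem}

\begin{proof}
Let $n=2h$ and $\bar k=n+1-k$. Choose $K>1$ such that $\mu\frac{K+1}{K-1}\le U$. For $1\le k\le h$, servers $k$ and $\bar k$ have rate $K^k/\mu$. The flows are the following, and those of index $k$ have rate $K^k$:
\begin{itemize}
\item $f_0$ goes from $1$ to $\bar1$;
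\item for $1\le k<h$, $f_k$ goes from $k$ to $\overline{k+1}$, and $f'_k$ goes from $\bar k$ to $k+1$;
\item $f_h$ crosses only $h$, and $f'_h$ crosses only $\bar h$.
\end{itemize}
Server $k$ is crossed by one flow of index $k$ and by none of larger index. The same is true of $\bar k$. The load of each is at most $K^k+2\sum_{k'<k}K^{k'}\le K^k\frac{K+1}{K-1}$, so the utilization is at most $U$.

At time $0$, flow $f_0$ sends a burst $M_0=b$. Then come rounds $k=1,\dots,h$. At the start of round $k$, the network contains an amount $M_{k-1}$ of data of the flows of index $k-1$. Move the data of $f_{k-1}$ to server $k$, and those of $f'_{k-1}$, if $k>1$, to server $\bar k$. Stream the former and then the latter, at rate $K^k/\mu$.

Each stream crosses both $k$ and $\bar k$, so these two servers are blocked for a time $\mu M_{k-1}/K^k$. During this time, $f_k$ and $f'_k$ arrive at rate $K^k$ and are held in $k$ and $\bar k$ respectively. No other data arrive. Each of the two flows accumulates $\mu M_{k-1}$, so $M_k=2\mu M_{k-1}$. At the end of round $h$, server $h$ holds $M_h/2$.
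\end{proof}

This trajectory is admissible as soon as $f_0$ has burst parameter at least $b$. Above $1/2$, every backlog bound that is valid for all bidirectional rings must therefore have a burst coefficient exponential in $n$.

\section{Comparison with the decomposition methods}
\label{sec:uniform}

Let $\cB_n$ be the bidirectional ring studied in~\cite{Bou18}. Each server is the source of two flows of length $n$, one clockwise (increasing indices) and one counterclockwise. All flows have arrival curve $\gamma_{b,r}$ with $b>0$, and all servers have rate $R$. Thus $U=2nr/R$.

\subsection{The uniform bidirectional ring}

\begin{theorem}
\label{th:uniform}
The network $\cB_n$ is stable if $U<\frac{2n}{3n-1}$. If $n\ge4$ is even and $\frac{4n}{5n-2}<U<1$, it is unstable.
\end{theorem}

\begin{proof}
\emph{Stability.} Let $P$ be the simple random walk on the line $1,\dots,n$. For a clockwise flow, set
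\[
w_i^k(j)=\ind{\pi_i(k)\le j}+\ind{\langle\pi_i(k),\dots,\pi_i(\ell_i)\rangle\text{ uses the arc }(n,1)}.
\]
Use the mirror image for the counterclockwise flows. Each hop, including the one from $n$ to $1$, lowers the weight by exactly $\ind{j=\pi_i(k)}$, and leaving the network lowers it by at least as much. This is $(\mathbf C_1)$.

If $j<\pi_i(k)$, then $w_i^k$ is minimal at $j$. If $j>\pi_i(k)$, it takes the same value at $j$ and at the neighbors of $j$ on the line. This gives $(\mathbf C_2)$.

The clockwise flows contribute $(j+n-1)r$ to $\Lambda_j$, and the others contribute $\big((n-j+1)+(n-1)\big)r$. So $\Lambda_j=(3n-1)r$, and $(\mathbf C_3)$ is the hypothesis.

\emph{Instability.} As in~\cite{KS90,RS92}, the backlog alternates between two places. Let $n=2h$. Let $S$ consist of the clockwise flows that visit $1,2,h+1,h+2$ in this order, and of the counterclockwise flows that visit $2,1,h+2,h+1$ in this order. There are $h-1$ flows of each kind. Let $S'$ be the image of $S$ under the rotation by $h$. The sets $S$ and $S'$ are disjoint.

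Suppose that the network contains an amount $M>0$ of data, all of which belong to $S'$ and have crossed neither $1$ nor $2$. A burst at time $0$ creates such a state. Move the clockwise data to server $1$ and the others to server $2$. Then run a phase in which all flows arrive at rate $r$, and:
\begin{itemize}
\item the clockwise flows of $S$ cross $1$ and are held in $2$;
\item the counterclockwise flows of $S$ cross $2$ and are held in $1$;
\item each of the $2h+2$ flows outside $S$ crosses the whole network at rate $r$;
\item in addition, the initial data are streamed at total rate $\delta=R-(3h+1)r$, which is shared among the flows in proportion to their initial amounts.
\end{itemize}
We have $\delta>0$ because $R>4hr$. Servers $1$ and $2$ both have output rate $(h-1)r+(2h+2)r+\delta=R$, so they are blocked.

The phase ends after a time $M/\delta$. The network then contains $M'=2(h-1)rM/\delta$ data, all of which belong to $S$ and have crossed neither $h+1$ nor $h+2$. This is the initial situation rotated by $h$, so the construction can be repeated. The backlog and the lengths of the phases grow geometrically if $M'>M$. This condition is $R<(5h-1)r$, that is, $U>4n/(5n-2)$.
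\end{proof}

\subsection{Limits of the decomposition methods}

A \emph{cut} is a set of arcs whose removal leaves no directed cycle. In the \emph{cut network}, each flow is split into pieces at the removed arcs, and each piece has its own arrival process.

An \emph{arc-wise method} has unknown arrival curves $\ba=(\alpha^{a,I})$, where $a$ is an arc and $I$ is a group of flows that use $a$. Every flow of a removed arc belongs to at least one group of that arc. The method imposes constraints $\alpha^{a,I}\le H(\ba)$, each of which comes from a cut that contains $a$. Different constraints may use different cuts. It may also require $\alpha^{a,I}$ to be monotone and subadditive in $I$. It proves stability when the set of solutions is bounded.

We assume only that $H$ is correct for token buckets, in the following sense. Suppose that, for each removed arc $a'$, the piece of flow $i$ that starts after $a'$ is $\gamma_{b_{i,a'},r_i}$-constrained, where $\sum_{i\in I'}\gamma_{b_{i,a'},r_i}\le\alpha^{a',I'}$ for all groups $I'$ of $a'$. Then, in the cut network, the total output of the flows of $I$ towards $a$ must be $H(\ba)$-constrained.

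The server decomposition, tree decomposition, arc grouping and two-stage methods of~\cite{Bou18} are arc-wise. So are the intermediate groupings suggested there for $\cB_n$, and so is the exact analysis of any cut network with such groups. Groups that mix several arcs are not covered.

\begin{theorem}
\label{th:cut}
If $U\ge\frac{8n}{(n-1)(n-2)}$, no arc-wise method proves the stability of $\cB_n$.
\end{theorem}

\begin{proof}
Fix $c>0$, and put $b_{i,a}=(k-1)c$ when $a$ is the $k$-th arc of $\pi_i$. We show that $\alpha^{a,I}=\sum_{i\in I}\gamma_{b_{i,a},r}$ is a solution. As $c$ is arbitrary, this proves the theorem.

For each $k\in\{1,\dots,n-1\}$, an arc is the $k$-th arc of exactly one flow. So the bursts on any arc add up to $B=c(n-1)(n-2)/2$. With $\tau=B/R$, the hypothesis reads $r\tau\ge2c$.

Fix a cut, and constrain the pieces by these token buckets. We claim that for every arc $a$, removed or kept, the cut network has an admissible trajectory in which all the flows $i$ of $a$ release at least $b_{i,a}$ data towards $a$ at the same instant. These flows can then continue at rate $r$ without waiting, so the claim implies $H(\ba)\ge\alpha^{a,I}$.

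By symmetry, let $a=(j,j+1)$. Let $s,\dots,j$ be the longest run of servers ending at $j$ whose arcs $(s,s+1),\dots,(j-1,j)$ are all kept, and let $m\ge1$ be its number of servers. For a flow $i$ of $a$, consider its piece that crosses $j$. There are two possibilities.
\begin{itemize}
\item The piece starts after the removed arc $(s-1,s)$. It may send a burst $b_{i,a}-mc$, and has to accumulate $mc$ more.
\item The piece starts at the source of the flow, which is server $j-k+1$ for some $k\le m$. It has to accumulate $(k-1)c$.
\end{itemize}
If the arc $(v+1,v)$ is removed, we can block server $v$ for a time $\tau$, at any chosen moment, by streaming the bursts of that arc at total rate $R$. This is possible whenever $(v,v+1)$ is kept, because the two arcs form a cycle.

\emph{Case $m\ge2$.} Block $s,s+1,\dots,j-1$ in turn, each for a time $\tau$. Each of the pieces above starts sending when its first server becomes blocked. It sends its burst, if it is of the first kind, and then sends at rate $r$. Its data are always held in the server that is currently blocked, and are all released at the end. The two kinds of pieces accumulate at least $2c(m-1)\ge mc$ and $2c(k-1)$ respectively, which is enough.

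\emph{Case $m=1$, with $(j+1,j)$ removed.} Block $j$ itself for a time $\tau$. Each piece accumulates $r\tau\ge c$, which is enough. Note that the first two cases prove the claim for every kept arc.

\emph{Case $m=1$, with $(j+1,j)$ kept.} Apply the claim to the kept arc $(j+1,j)$. This brings at least $B$ counterclockwise data to $j$ at one instant. The run of that arc does not contain $j$, since otherwise all counterclockwise arcs would be kept. So the clockwise pieces that start at $j$ have not been used. Stream the counterclockwise data from $j$ at rate $R$. This blocks $j$ for a time $\tau$, and we conclude as in the previous case.
\end{proof}

The order $1/n$ is attained by the server decomposition. Indeed, if $b^*$ is the largest unknown burst, its equations~\cite{Bou18} add at most $b^*U/(1-U)$ plus a constant at each hop, so they bound $b^*$ when $U<1/n$. Table~\ref{tab:compare} gives some numerical values.

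\begin{table}[htbp]
\centering
\begin{tabular}{|l|cccc|}
\hline
Number of servers & 10 & 30 & 100 & 1000\\
\hline
All arc-wise methods fail at & -- & 0.296 & 0.083 & 0.009\\
$\cB_n$ is stable up to & 0.689 & 0.674 & 0.668 & 0.666\\
$\cB_n$ is unstable at & 0.834 & 0.811 & 0.804 & 0.801\\
\hline
\end{tabular}
\caption{Utilizations given by Theorems~\ref{th:uniform} and~\ref{th:cut}. For $n=10$, the best condition reported in~\cite{Bou18} is $U<0.24$.}
\label{tab:compare}
\end{table}

\section{Instability of bidirectional trees}
\label{sec:tree}

A bidirectional tree is the superposition of two feed-forward networks, one directed towards the root and one away from it. When the tree is a line, Theorem~\ref{th:half} gives stability for $U<1/2$. We now show that branches destroy any such guarantee.

\begin{theorem}
\label{th:tree}
For every $U\in(0,1)$, there is an unstable bidirectional tree of maximum degree three with utilization $U$. It has $\exp\big(O(U^{-1}\log(2/U))\big)$ servers.
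\end{theorem}

One stream can block many servers, but only at the same time. A flow that crosses them all is thus delayed only once. The branches will act as timers, which turn simultaneous blocked periods into consecutive ones.

\subsection{The network}

Put $\kappa=1+U/2$. Let $d$ be the smallest integer such that $A:=\kappa^d\ge1+12/U$, and let $N=\lceil9\cdot2^d/U^2\rceil$.

The \emph{spine} is a line of servers $1,\dots,2N$ of rate $R=3/U$. It carries two flows of rate $1$: flow $f$ from $1$ to $2N$, and flow $f'$ from $2N$ to $1$. The burst parameter of $f$ is positive. The other bursts and the latencies are arbitrary.

Each server $v_0$ of the spine has its own \emph{branch} $v_1,\dots,v_d$, in which $v_k$ has rate $2^{1-k}/U$. For $1\le k\le d$, a flow $g_k$ of rate $2^{-k}$ goes from $v_0$ to $v_k$. A \emph{return flow} of rate $2^{-d}$ goes from $v_d$ to $v_0$.

The load of $v_k$ is $2^{1-k}$ for $k\ge1$, and the load of a server of the spine is $3$. So every server has utilization $U$. With server $1$ as the root, this is a bidirectional tree. It has $2N(d+1)$ servers, and $d=O(U^{-1}\log(2/U))$.

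\subsection{The unstable trajectory}

\begin{lemma}
\label{lem:timer}
Suppose that $f$ or $f'$ blocks a server $v_0$ of the spine during a period of length $\tau$, and take the end of this period as the origin of time. Put $t^*=(A-1)\tau/2$. For every $t\in[t^*,2t^*]$, the flows of the branch can block $v_0$ during $(t,t+t^*/N]$, with no further help from $f$ or $f'$, and leave no data in the network afterwards.
\end{lemma}

\begin{proof}
Let $\sigma=t/(A-1)\in[\tau/2,\tau]$ and $t_k=(\kappa^k-1)\sigma$, so that $t_0=0$ and $t_d=t$. Flow $g_k$ arrives at its full rate during $(-\sigma,t_{k-1}]$, for a total of $2^{-k}\kappa^{k-1}\sigma$.

Until time $0$, these flows are held in $v_0$. During $(t_{k-1},t_k]$, all the data of $g_k,\dots,g_d$ that are in the network, including the new arrivals, are in $v_k$. This server serves $g_k$ at rate $2^{1-k}/U$, which takes a time $\frac U2\kappa^{k-1}\sigma=t_k-t_{k-1}$. So it is blocked during the whole phase.

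The return flow arrives during the last phase and is held in $v_d$. Since $\kappa\le3/2$ and $\sigma\ge\tau/2$, it accumulates
\[
2^{-d}\,\frac U2\,\kappa^{d-1}\sigma\;\ge\;\frac{2^{-d}UA\tau}{6}\;\ge\;\frac3U\cdot\frac{A\tau}{2N}\;\ge\;\frac{Rt^*}{N}.
\]
At time $t$, move these data to $v_0$. Serve them at rate $R$ for a time $t^*/N$, and then release the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Suppose that the network contains only an amount $M>0$ of data of $f$, in server $N+1$. A burst at time $0$ creates such a state. Stream these data at rate $R$. This blocks the servers $N+1,\dots,2N$ for a time $\tau=M/R$.

Apply Lemma~\ref{lem:timer} to these $N$ servers, whose branches are disjoint, so that server $2N-k$ is blocked again during
\[
\Big(t^*+\frac{k\,t^*}{N},\ t^*+\frac{(k+1)\,t^*}{N}\Big],\qquad k=0,\dots,N-1 .
\]
These periods cover $(t^*,2t^*]$, in the order in which $f'$ visits the servers. Let $f'$ arrive at rate $1$ during $(t^*,2t^*]$, and keep all its data in the server of the spine that is currently blocked. It accumulates
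\[
t^*=\frac{(A-1)UM}{6}\ge2M .
\]
At time $2t^*$, move these data to server $N$. The rest of the network is then empty. This is the mirror image of the initial state, with at least twice as much data. Repeating the construction gives an admissible trajectory with unbounded backlog.
\end{proof}

Links used in both directions are not essential. The construction also applies when each flow stays on one unidirectional ring, as in the three-ring example of~\cite{Bou18}.

\begin{corollary}
\label{cor:rings}
For every $U\in(0,1)$, there is an unstable network with utilization $U$ that consists of a unidirectional ring with one further unidirectional ring attached at each of its servers, and in which every flow stays on one ring.
\end{corollary}

\begin{proof}
Give each return flow the path $\langle v_d,v_0\rangle$, and give $f'$ the path $\langle N+1,\dots,2N,1,\dots,N\rangle$. No load increases, and the loads on the spine are unchanged. Lemma~\ref{lem:timer} still holds. In the proof of Theorem~\ref{th:tree}, block the servers in the order $N+1,\dots,2N$, move the data of $f'$ to server $1$ at the end, and replace the reflection by the rotation by $N$.
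\end{proof}

\section{Conclusion}

The stability of the ring extends to two-way traffic at the cost of a factor of at most two in the utilization, for arbitrary service rates. This factor is exactly two if the gain is to remain bounded independently of the size. Arc-wise decompositions cannot reach a guarantee of this kind, and for bidirectional trees no such guarantee exists.

We have not determined the largest utilization below which all bidirectional rings are stable. It lies between $1/2$ and $4/5$, and Theorem~\ref{th:gain} does not settle it, because a large gain does not imply instability. For $\cB_n$, the gap between $2/3$ and $4/5$ also remains. Finally, our stability results hold for every service policy, whereas our examples use arbitrary multiplexing and the absence of a maximal service rate. We do not know whether they can be adapted to FIFO or constant-rate servers.

\begin{thebibliography}{99}

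\bibitem{ABS04}
C.~\`Alvarez, M.~J. Blesa, and M.~J. Serna.
A characterization of universal stability in the adversarial queuing model.
\emph{SIAM J. Comput.}, 34(1):41--66, 2004.

\bibitem{AM16}
A.~Amari and A.~Mifdaoui.
Enhancing performance bounds of multiple-ring networks with cyclic dependencies based on network calculus.
arXiv:1605.07353, 2016.

\bibitem{And07}
M.~Andrews.
Instability of FIFO in the permanent sessions model at arbitrarily small network loads.
In \emph{Proceedings of SODA}, 2007.

\bibitem{BGT96}
D.~Bertsimas, D.~Gamarnik, and J.~N. Tsitsiklis.
Stability conditions for multiclass fluid queueing networks.
\emph{IEEE Trans. Automat. Control}, 41(11):1618--1631, 1996.

\bibitem{BZ92}
D.~D. Botvich and A.~A. Zamyatin.
Ergodicity of conservative communication networks.
Rapport de recherche 1772, INRIA, 1992.

\bibitem{Bou18}
A.~Bouillard.
Stability and performance guarantees in networks with cyclic dependencies.
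arXiv:1810.02623, 2018.

\bibitem{Cruz91}
R.~L. Cruz.
A calculus for network delay, part II: Network analysis.
\emph{IEEE Trans. Inform. Theory}, 37(1):132--141, 1991.

\bibitem{DW96}
J.~G. Dai and G.~Weiss.
Stability and instability of fluid models for reentrant lines.
\emph{Math. Oper. Res.}, 21(1):115--134, 1996.

\bibitem{Deb56}
G.~Debreu.
Market equilibrium.
\emph{Proc. Natl. Acad. Sci. USA}, 42(11):876--878, 1956.

\bibitem{DM97}
D.~Down and S.~P. Meyn.
Piecewise linear test functions for stability and instability of queueing networks.
\emph{Queueing Systems}, 27:205--226, 1997.

\bibitem{KS90}
P.~R. Kumar and T.~I. Seidman.
Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems.
\emph{IEEE Trans. Automat. Control}, 35(3):289--298, 1990.

\bibitem{LT01}
J.-Y. Le~Boudec and P.~Thiran.
\emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}.
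LNCS 2050, Springer, 2001.

\bibitem{LPR04}
Z.~Lotker, B.~Patt-Shamir, and A.~Ros\'en.
New stability results for adversarial queuing.
\emph{SIAM J. Comput.}, 33(2):286--303, 2004.

\bibitem{RS92}
A.~N. Rybko and A.~L. Stolyar.
Ergodicity of stochastic processes describing the operation of open queueing networks.
\emph{Problems Inform. Transmission}, 28(3):199--220, 1992.

\bibitem{TG96}
L.~Tassiulas and L.~Georgiadis.
Any work-conserving policy stabilizes the ring with spatial re-use.
\emph{IEEE/ACM Trans. Netw.}, 4(2):205--208, 1996.

\end{thebibliography}

\end{document}
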